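# Rounding Soft Trees: A Short Proof of the GRAND-SLAMIN Prediction Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive models predict a response by summing a few functions of one or two features. Ibrahim, Afriat, Behdin and Mazumder proved non-asymptotic prediction bounds for such models when each function is a soft tree. Their proof passes through the fat-shattering dimension, an entropy theorem of Rudelson and Vershynin, entropy integrals and a localized oracle inequality. We give a short, self-contained proof of their theorem, with the same hypotheses and the same dependence on every parameter. It rounds the tree weights to nested grids, and its only probabilistic tools are the Gaussian tail bound and a union bound. A single argument handles main effects and interactions. It also improves the interaction rate from about $n^{-0.42}$ to $n^{-2/3}$, gives the rate $(\log n)/n$ when the other parameters are fixed, and allows hierarchy constraints.

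## 1 Introduction

An additive model with pairwise interactions can be inspected one component at a time, since each component is a curve or a surface. It has the form

$$f(\boldsymbol x)=\sum_{j\in[p]}f_j(x_j)+\sum_{(j,k)\in\mathcal I}f_{j,k}(x_j,x_k), \tag{1}$$

where $\mathcal I$ is a set of feature pairs. The GRAND-SLAMIN framework of Ibrahim et al. [3] keeps only a few components of (1) and represents each by a soft decision tree. Their main theorem bounds the prediction error of the sparse least-squares fit by a constant multiple of the best approximation error plus a remainder. The remainder decays like $n^{-2/3}$ for main effects and like $n^{-1/(2+1/e)}$ with interactions.

The proof in [3] treats a tree as a Lipschitz function of its *input*. This leads to a nonparametric class, and to different calculations in one and two dimensions. We treat a tree as a Lipschitz function of its *weights*. An interaction then costs just one more number per internal node, and finite approximations come from rounding. The difference between the estimator and the oracle is a telescoping sum of vectors from explicit finite sets. A union bound controls the noise along all these vectors, and a geometric series adds up the contributions.

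**Contributions.**

1. We prove Theorem 1 of [3] in full from two short lemmas, both proved here. We use no lemma of [3] and no theorem from empirical process theory.
2. We obtain sharper bounds from the same lemmas, with no condition on the sample size or the noise level (Theorem 2).
3. The argument covers weak and strong hierarchy, an extension that [3] anticipated but did not carry out.

## 2 Related Work

**The original proof.** The only earlier proof of the theorem that we know is in [3, Appendix C]. It bounds the fat-shattering dimension of a tree and converts this into an entropy bound using [7, Theorem 6.3]. It then estimates two entropy integrals, solves two critical inequalities, and applies [10, Corollary 13.7 and Theorem 13.13]. Classical entropy bounds for Lipschitz functions [4] could replace the fat-shattering step, but the integrals and the localization theorem would remain. Table 1 compares the two proofs.

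**Discretizing weights.** Placing weights on a grid is an old device, used for neural networks by Barron [1]. Closest to our rounding lemma is the work of Linero and Yang [5], who cover ensembles of soft trees by perturbing gate and leaf parameters in a study of Bayesian posteriors. Nguyen, Ho and Rinaldo [6] obtain squared error of order $(\log n)/n$ for least squares over well-specified mixtures of experts of fixed dimension. The theorem considered here allows misspecification and tracks every parameter.

**Least squares and chaining.** Telescoping over scales is the chaining idea of Kolmogorov and Dudley [2]. Its use for least squares is developed by van de Geer [9]. We claim neither chaining nor weight discretization as new. Our contribution is a direct argument in which they give the whole theorem in a few lines. Arguments with a single net, as in [8], are also short, but they lose a logarithm that the theorem does not allow (Appendix A.5).

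Table 1: Ingredients of the two proofs.

| Task | Ibrahim et al. [3] | This paper |
|---|---|---|
| Measure the model class | Fat-shattering, packing, Rudelson–Vershynin | Count grid points |
| Control the noise | Entropy integrals, Gaussian concentration | Union bound, geometric series |
| Deduce the error bound | Localization for star-shaped classes | One quadratic inequality |
| Add interactions | Separate integral and critical radius | No change |

## 3 Problem Formulation

We recall the trees and the estimator analyzed in [3].

### 3.1 Soft trees

Fix an activation function $\phi:\mathbb R\to[0,1]$. A soft tree of depth $0$ is a constant, called a leaf weight. A soft tree of depth $h\ge1$ is a function

$$T(\boldsymbol\xi)=\phi(\boldsymbol w^\top\boldsymbol\xi)\,T_{\rm left}(\boldsymbol\xi)+\bigl(1-\phi(\boldsymbol w^\top\boldsymbol\xi)\bigr)\,T_{\rm right}(\boldsymbol\xi), \tag{2}$$

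where $\boldsymbol w$ is the split vector at the root and both subtrees have depth $h-1$. The input $\boldsymbol\xi$ is $x_j$ for a main effect and $(x_j,x_k)$ for an interaction. Expanding (2) gives the sum over leaves in [3, Appendix A].

### 3.2 The sparse estimator

Fix a depth $d$, an integer $s\ge1$ and $t\in\{1,2\}$. Call a model *feasible* if it is a sum of at most $s$ of the components in (1), each a soft tree of depth $d$. Interactions are permitted only when $t=2$. For $\boldsymbol y\in\mathbb R^n$, let

$$f_{(t)}(\boldsymbol y)\in\operatorname*{argmin}_{f\text{ feasible}}\ \sum_{i=1}^n\bigl(y_i-f(\boldsymbol x_i)\bigr)^2. \tag{3}$$

This is Problem (10) of [3].

## 4 Statistical Theory

**Model Setup.** The design points $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^p$ are fixed and satisfy $\|\boldsymbol x_i\|_2\le1$. We observe $\boldsymbol y=\boldsymbol y^*+\boldsymbol\varepsilon$, where $\boldsymbol y^*\in\mathbb R^n$ is arbitrary and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables. For vectors in $\mathbb R^n$, put

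$$\langle \boldsymbol v,\boldsymbol v'\rangle=\frac1n\sum_{i=1}^n v_iv_i',\qquad \|\boldsymbol v\|^2=\langle\boldsymbol v,\boldsymbol v\rangle .$$

In such expressions, a model stands for its vector of values at the design points.

The estimator is $\hat f=f_{(t)}(\boldsymbol y)$, and the nonrandom oracle is $f^*=f_{(t)}(\boldsymbol y^*)$. Let $\bar u(f)$ be the maximum of all absolute leaf weights and all Euclidean norms of split vectors in the selected trees of $f$. The assumptions are those of [3]:

**(A1)** $\phi$ has Lipschitz constant $L>0$.

**(A2)** $\bar u(\hat f)$ and $\bar u(f^*)$ are at most a constant $B>0$.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Set

$$A=\max\{2,\ 2^{d+2}B,\ 2^{d+3}dLB^2\},\qquad a=e^{-1},$$

and define the remainders

$$r_1=\frac{\sigma^{4/3}}{n^{2/3}}\Bigl((s\log p)^{2/3}+(sA)^{4/3}\Bigr),\qquad
r_2=\frac{\sigma^{2(1+a)/(2+a)}}{n^{1/(2+a)}}\Bigl(\sqrt{s\log p}+(sA)^{3/2}\Bigr)^{2/(2+a)}.$$

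**Main Results.** We first state the theorem of Ibrahim et al., with its probability made explicit.

**Theorem 1** ([3, Theorem 1])**.** *Assume (A1), (A2) and $\sigma\gtrsim1$. Suppose that either*

1. *$t=1$ and $n\gtrsim\sigma^2(s\log p+s^2A^2)$, or*
2. *$t=2$ and $n\gtrsim\sigma^{2+2a}(s\log p+s^3A^3)$.*

*Then, with probability at least $1-2\exp(-nr_t/\sigma^2)$,*

$$\|\hat f-\boldsymbol y^*\|^2\lesssim\|f^*-\boldsymbol y^*\|^2+r_t .$$

In [3], "high probability" stands for a bound of the form $1-c_1\exp(-c_2nr_t/\sigma^2)$; see (C.31) and (C.33) there. The probability above has this form.

A different choice of rounding precision in the same proof gives more.

**Theorem 2.** *Assume (A1) and (A2), and let $t\in\{1,2\}$, $n\ge1$, $\sigma>0$ and $u>0$. Let $\delta^2$ be the smaller of*

$$\frac{\sigma^2(4s\log p+u)}{n}+\Bigl(\frac{12\sigma^2s^2A}{n}\Bigr)^{2/3}
\quad\text{and}\quad
\frac{\sigma^2}{n}\Bigl[2s\log p+3\cdot2^ds\log\Bigl(e+\frac{2sA\sqrt n}{2^d\sigma}\Bigr)+u\Bigr].$$

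*Then, with probability at least $1-2e^{-u}$,*

$$\|\hat f-\boldsymbol y^*\|\le\|f^*-\boldsymbol y^*\|+7\delta .$$

Both theorems remain true if (3) places further restrictions on which components may be selected together. Weak and strong hierarchy are restrictions of this kind.

**Discussion of previous work.** With $u=\log n$ and the other parameters fixed, Theorem 2 gives $\delta^2=O((\log n)/n)$. This improves on the nearly $n^{-1/2}$ asymptotic rate in [3, Theorem 2], whose left-hand side we read with $y_i^*$ in place of $y_i$. There is no conflict with lower bounds for general Lipschitz regression, because trees of fixed depth form a much smaller class.

## 5 Conclusion

The GRAND-SLAMIN prediction bounds follow from counting rounded tree weights and summing a geometric series. The gap between the main-effect and interaction exponents in [3] disappears once trees are described by their weights. As in [3], the results concern the least-squares problem (3), and they do not assert that gradient-based training solves it.

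---

# Supplementary Material

## A Proofs of Main Results

### A.1 Preliminaries

Let $\mathcal F$ consist of all sums of exactly $s$ bivariate trees of depth $d$, each reading a pair $(j,k)\in[p]^2$, with every scalar weight in $[-B,B]$. We regard an element of $\mathcal F$ as its list of pairs and weights. There are $p^{2s}$ choices of pairs, and at most $3\cdot2^ds$ scalar weights.

A main effect is a bivariate tree whose split vectors have second coordinate zero, and a short sum can be padded with zero trees. So (A2) gives $\hat f\in\mathcal F$. The only other property of $\hat f$ that we use is

$$\|\boldsymbol y-\hat f\|\le\|\boldsymbol y-f^*\|,$$

which holds because $f^*$ is feasible. Both properties persist under hierarchy constraints.

For fixed $\boldsymbol v\in\mathbb R^n$, the variable $\langle\boldsymbol\varepsilon,\boldsymbol v\rangle$ is $N(0,\sigma^2\|\boldsymbol v\|^2/n)$. Hence

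$$\mathbb P\bigl(\langle\boldsymbol\varepsilon,\boldsymbol v\rangle>\tau\|\boldsymbol v\|\bigr)\le e^{-n\tau^2/(2\sigma^2)}\qquad(\tau>0). \tag{A.1}$$

For $f\in\mathcal F$ and $\delta>0$, let $[f]_\delta\in\mathcal F$ be obtained by rounding every weight toward zero to an integer multiple of

$$\eta=\frac{2^dB\delta}{sA}.$$

The grids for $\delta$ and $\delta/4$ are nested, so

$$\bigl[[f]_{\delta/4}\bigr]_\delta=[f]_\delta. \tag{A.2}$$

Finally, put

$$H(\delta)=2s\log p+3\cdot2^ds\,\log\Bigl(1+\frac{2sA}{2^d\delta}\Bigr).$$

For $c\ge1$ we have $H(\delta/c)\le cH(\delta)$, since $1+cz\le(1+z)^c$ for $z\ge0$.

### A.2 Technical Lemmas

**Lemma A.1.** *As $f$ ranges over $\mathcal F$, the rounding $[f]_\delta$ takes at most $e^{H(\delta)}$ values, and $\|f-[f]_\delta\|\le\delta$.*

*Proof.* Each rounded weight takes at most $1+2B/\eta=1+2sA/(2^d\delta)$ values. This gives the count.

For the error, fix a design point. Let $T$ be a subtree of one of the trees of $f$, and let $\pi=\phi(\boldsymbol w^\top\boldsymbol\xi)$ be its root gate. Mark rounded quantities with a prime. By (2),

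$$T-T'=\pi'(T_{\rm left}-T'_{\rm left})+(1-\pi')(T_{\rm right}-T'_{\rm right})+(\pi-\pi')(T_{\rm left}-T_{\rm right}).$$

Both coordinates of $\boldsymbol\xi$ lie in $[-1,1]$, so $|\pi-\pi'|\le2L\eta$. Every subtree outputs a convex combination of its leaf weights, so $|T_{\rm left}-T_{\rm right}|\le2B$. The error is therefore at most $\eta$ at the leaves and grows by at most $4LB\eta$ per level. Summing over the $s$ trees gives

$$\|f-[f]_\delta\|\le s(1+4dLB)\eta=\frac{2^dB+2^{d+2}dLB^2}{A}\,\delta\le\delta .\qquad\square$$

**Lemma A.2.** *Suppose that $\delta>0$ satisfies $\kappa:=n\delta^2/\sigma^2\ge H(\delta)$. With probability at least $1-2e^{-\kappa}$, every $f\in\mathcal F$ with $\|\boldsymbol y-f\|\le\|\boldsymbol y-f^*\|$ satisfies*

$$\|f-\boldsymbol y^*\|\le\|f^*-\boldsymbol y^*\|+7\delta .$$

*Proof.* We may assume $e^\kappa\ge2$, since otherwise there is nothing to prove. For $f\in\mathcal F$, define

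$$g_{-1}=f^*,\qquad g_m=[f]_{\delta/4^m},\qquad \boldsymbol v_m=g_m-g_{m-1}\in\mathbb R^n\quad(m\ge0).$$

Since $f^*$ is fixed, (A.2) shows that $g_m$ determines $\boldsymbol v_m$. By Lemma A.1, as $f$ varies, $\boldsymbol v_m$ ranges over a nonrandom set of size at most $e^{H(\delta/4^m)}\le e^{4^m\kappa}$. Apply (A.1) with $\tau=2^{m+1}\delta$ to each member of this set. By the union bound,

$$\langle\boldsymbol\varepsilon,\boldsymbol v_m\rangle\le2^{m+1}\delta\,\|\boldsymbol v_m\|\qquad\text{for all }f\in\mathcal F,\ m\ge0, \tag{A.3}$$

except with probability at most

$$\sum_{m\ge0}e^{4^m\kappa}e^{-2\cdot4^m\kappa}\le\frac1{e^\kappa-1}\le2e^{-\kappa}.$$

Assume (A.3), and write $E=\|f-\boldsymbol y^*\|$ and $E_*=\|f^*-\boldsymbol y^*\|$. Lemma A.1 gives $f-f^*=\sum_{m\ge0}\boldsymbol v_m$ and $\|\boldsymbol v_0\|\le\delta+E+E_*$. For $m\ge1$, we have $g_{m-1}=[g_m]_{\delta/4^{m-1}}$ by (A.2), so the same lemma gives $\|\boldsymbol v_m\|\le4^{1-m}\delta$. Thus

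$$\langle\boldsymbol\varepsilon,f-f^*\rangle\le2\delta(\delta+E+E_*)+\delta^2\sum_{m\ge1}2^{3-m}=2\delta(E+E_*)+10\delta^2 .$$

Expanding $\|\boldsymbol y-f\|^2\le\|\boldsymbol y-f^*\|^2$ gives $E^2-E_*^2\le2\langle\boldsymbol\varepsilon,f-f^*\rangle$. Combining the two inequalities,

$$(E+E_*)(E-E_*-4\delta)\le20\delta^2 .$$

If $E>E_*+7\delta$, the left side would exceed $21\delta^2$. Hence $E\le E_*+7\delta$. $\square$

### A.3 Proof of Theorem 1

*Proof.* Since $\log(1+z)\le z$, we have $H(\delta)\le2s\log p+6s^2A/\delta$. Lemma A.2 therefore applies whenever

$$\delta^2\ge\delta_0^2:=\frac{4\sigma^2s\log p}{n}+\Bigl(\frac{12\sigma^2s^2A}{n}\Bigr)^{2/3}, \tag{A.4}$$

because then each of $2s\log p$ and $6s^2A/\delta$ is at most $n\delta^2/(2\sigma^2)$. Take $\delta^2=\delta_0^2+r_t$ and $f=\hat f$. With probability at least $1-2\exp(-nr_t/\sigma^2)$,

$$\|\hat f-\boldsymbol y^*\|^2\le2\|f^*-\boldsymbol y^*\|^2+98(\delta_0^2+r_t).$$

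It remains to check that $\delta_0^2\lesssim r_t$. Put

$$\rho_1=\frac{\sigma^2(s\log p+s^2A^2)}{n},\qquad\rho_2=\frac{\sigma^{2+2a}(s\log p+s^3A^3)}{n}.$$

The sample-size hypothesis says that $\rho_t\lesssim1$. From $s,A\ge1$ and $\sigma\gtrsim1$ we get $\rho_1\lesssim\rho_2$. So in both cases

$$\delta_0^2\lesssim\rho_1+\rho_1^{2/3}\lesssim\rho_t^{2/3}.$$

For $t=1$, subadditivity of $z\mapsto z^{2/3}$ gives $\rho_1^{2/3}\le r_1$. For $t=2$,

$$\rho_2^{2/3}\lesssim\rho_2^{1/(2+a)}\le r_2,$$

using first $\rho_2\lesssim1$ and then $s\log p+s^3A^3\le\bigl(\sqrt{s\log p}+(sA)^{3/2}\bigr)^2$. $\square$

### A.4 Proof of Theorem 2

*Proof.* Both candidate values of $\delta^2$ satisfy $n\delta^2/\sigma^2\ge u$, so it suffices to check the hypothesis of Lemma A.2 for each. The first satisfies (A.4). The second satisfies $\delta\ge\sigma/\sqrt n$. Since $H$ is decreasing, this gives $H(\delta)\le H(\sigma/\sqrt n)\le n\delta^2/\sigma^2$. $\square$

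### A.5 Theory Discussion

One might try to shorten Lemma A.2 by stopping at $g_0$ and bounding $\langle\boldsymbol\varepsilon,f-g_0\rangle$ by Cauchy–Schwarz. The resulting remainder contains the terms $\sigma\delta+\sigma^2H(\delta)/n$, and this does not give Theorem 1.

To see why, let $\sigma,n\to\infty$ with $\sigma^2/n$ a small constant and all other parameters fixed, as the case $t=1$ permits. Then $r_1$ stays constant. But keeping $\sigma\delta$ bounded forces $\delta\to0$, and hence $H(\delta)\to\infty$. The geometric series in Lemma A.2 replaces $\sigma\delta$ by a multiple of $\delta^2$, which gives the theorem over its whole parameter range.
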